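\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\bE}{\mathbb E}
\newcommand{\bF}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\Ss}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
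\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diam}{diam}

\title{Singularity degree along families of conic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Wolkowicz showed that the singularity degree of a conic system can be read from the image of the cone under the constraint map. We show that a much smaller image usually suffices. Let the right-hand side vary in a $C^1$ family of feasible problems over any closed convex cone. Outside a meager set of parameters, facial reduction can be completed with multipliers from the cokernel of the Jacobian of the family. The singularity degree is therefore at most the corank, and this bound is sharp. For semidefinite systems with a generic solution of prescribed rank, projecting onto the cokernel preserves the singularity degree exactly. As an application, we bound the singularity degree of generic frameworks and tensegrities for every graph in every dimension. For a Laman graph in the plane, or a maximal planar graph in $3$-space, with $s\ge2$ added edges, we lower the known bound from $s$ to $s-1$. In particular, strict complementarity never fails for a generic plane framework on a Laman graph plus two edges, a case that Wang and Wolkowicz left open.
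\end{abstract}

\tableofcontents

\section{Introduction}

Let $\cM:\bE\to\bF$ be a linear map between Euclidean spaces, and let $\cK\subseteq\bE$ be a convex cone. A linear conic program with right-hand side $b$ optimizes over
\begin{equation}\label{eq:F}
\cF=\{X\in\cK:\cM(X)=b\}.
\end{equation}
Facial reduction~\cite{BW} passes from $\cK$ to the smallest face that contains $\cF$, one exposed face at a time. The least number of steps is the \emph{singularity degree} $\sd(\cF)$. It governs the H\"older error bounds of semidefinite systems~\cite{Sturm}. Extending a result of Drusvyatskiy, Pataki and Wolkowicz~\cite{DPW}, Wang and Wolkowicz proved that this number depends only on $b$ and the image cone $\cC=\cM(\cK)$.

\begin{theorem}[{\cite[Theorem 3.7 and Corollary 3.8]{WW}}]\label{thm:WW}
Let $b\in\cC$. Then $\sd(\cF)$ equals the singularity degree of $\face(b,\cC)$, that is, the least number of successive passages to an exposed face that lead from $\cC$ to $\face(b,\cC)$.
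\end{theorem}

They used this to bound by $s$ the singularity degree of a generic framework or tensegrity whose graph is a Laman graph plus $s$ edges (in $\R^2$) or a maximal planar graph plus $s$ edges (in $\R^3$). They singled out Laman graphs plus two edges as the first case in which strict complementarity might fail.

The dimension of $\cC$ can be as large as the number of constraints. In applications, however, $b=b(x)$ is produced from parameters $x$, as edge lengths are produced from a configuration. We show that the directions in which $b$ can move may be factored out of $\cC$. Put
\begin{equation}\label{eq:S}
S=S(x)=\big(\range b'(x)+\R\, b(x)\big)^\perp,\qquad
\cF_S=\{X\in\cK:\Pi_S\cM(X)=0\},
\end{equation}
where $\Pi_S$ is the orthogonal projection onto $S$. The \emph{reduced system} $\cF_S$ has only $\dim S$ equations. Our results are the following.

\begin{enumerate}
\item For every closed or semialgebraic convex cone and every $C^1$ family of feasible right-hand sides, $\cF$ and $\cF_S$ have the same minimal face for all $x$ outside a meager set. Hence $\sd(\cF)\le\sd(\cF_S)\le\dim S$ (Theorem~\ref{thm:main}). The bound is attained for every value of $\dim S$.
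\item For semidefinite cones and $b(P)=\cM(PP^T)$ with $P$ outside a proper algebraic set, $\sd(\cF)=\sd(\cF_S)$. Thus Theorem~\ref{thm:WW} remains true with $\cC$ replaced by its projection $\Pi_S\cC$ (Theorem~\ref{thm:sdp}).
\item A generic framework or tensegrity, on any graph and in any dimension, has singularity degree at most $s^*$, the largest number of independent stresses in one component of its rigidity matroid. In the plane the bound is $\max\{1,s^*-1\}$. For both classes of graphs treated in~\cite{WW}, the bound $s$ becomes $\max\{1,s-1\}$ (Theorems~\ref{thm:all}, \ref{thm:plane}, \ref{thm:space} and~\ref{thm:tens}).
\end{enumerate}

\section{Background: facial reduction and genericity}

We fix notation, collect the standard facts that we need, and describe related work.

\subsection{Notation}

Cones contain the origin, and $\cM$ need not be surjective. We write $\cM^*$ for the adjoint, $F^*$ for the dual cone of $F$, and $\face(T,\cK)$ for the smallest face of $\cK$ containing $T$. If $N=\face(b,\cC)$, then $N=\cC\cap\spn N$, and a point $c\in\cC$ lies in $N$ exactly when $b-\varepsilon c\in\cC$ for some $\varepsilon>0$. The symmetric and the positive semidefinite matrices of order $n$ form $\Ss^n$ and $\Ss^n_+$. For $A\in\Ss^n$ and a subspace $W$, we write $A|_W$ for the restriction of the \emph{quadratic form} to $W$. Thus $A|_W=0$ is weaker than $AW=0$.

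A set is \emph{meager} if it is a countable union of nowhere dense sets. A point is \emph{generic} if its coordinates are algebraically independent over $\Q$. We use the following facts~\cite{BCR,vdD}. A set defined by a first-order formula from semialgebraic data is semialgebraic, and it is defined over $\Q$ if the data are. A semialgebraic subset of $\R^h$ with empty interior lies in the zero set of a nonzero polynomial. If the subset is defined over $\Q$, it contains no generic point. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map on $\R^h$ is $C^1$ on a dense open set.

\subsection{Facial reduction}

Let $b\in\cC$. A \emph{reducing sequence} for \eqref{eq:F} consists of multipliers $v_1,\dots,v_t\in b^\perp$ such that
\[
F_0=\cK,\qquad \cM^*v_i\in F_{i-1}^*\setminus F_{i-1}^\perp,\qquad F_i=F_{i-1}\cap(\cM^*v_i)^\perp .
\]
It is \emph{complete} if $F_t=\face(\cF,\cK)$, which happens exactly when it cannot be extended~\cite{BW}. The least length of a complete sequence is $\sd(\cF)$. For the reduced system $\cF_S$ the definition is the same, with the multipliers confined to $S\subseteq b^\perp$. The \emph{greedy chain} of \eqref{eq:F} is given by $\hat F_0=\cK$ and
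\[
\hat F_i=\{X\in\hat F_{i-1}:\langle\cM^*v,X\rangle=0\text{ for all }v\in b^\perp\text{ with }\cM^*v\in\hat F_{i-1}^*\}.
\]
The next lemma is standard; see, e.g., \cite{DPW,LMT,WW}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item The multipliers of a reducing sequence are linearly independent, and each $\cM^*v_i$ vanishes on $\face(\cF,\cK)$.
\item $\face(\cF,\cK)=\cK\cap\cM^{-1}(\face(b,\cC))$.
\item Each $\hat F_i$ is cut out of $\hat F_{i-1}$ by one multiplier, and $\sd(\cF)$ is the least $t$ with $\hat F_{t+1}=\hat F_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The functional $\cM^*v_i$ does not vanish on $F_{i-1}$, while all earlier ones do. It does vanish on $F_i\supseteq\face(\cF,\cK)$.

2. The right side is a face containing $\cF$. If $X$ belongs to it, then $b-\varepsilon\cM(X)=\cM(X')$ with $\varepsilon>0$ and $X'\in\cK$. So $\varepsilon X+X'\in\cF$, and $X\in\face(\cF,\cK)$.

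3. The multipliers in the definition of $\hat F_i$ form a convex cone, and any point of its relative interior cuts out $\hat F_i$. By induction, $\face(\cF,\cK)\subseteq\hat F_i\subseteq F_i$ for every reducing sequence. Hence the greedy chain reaches the minimal face no later than any other chain.
\end{proof}

Apart from~\cite{WW}, the genericity results closest to ours concern a single step of facial reduction. Pataki and Tun\c{c}el~\cite{PT} derived generic strict complementarity for conic programs from a theorem of Larman~\cite{Larman} on boundaries of convex bodies. Gortler and Thurston~\cite{GT} proved that one stress certifies a generic universally rigid framework, and gave a version for semidefinite programs. Oba and Tanigawa~\cite{OT} extended their theorem to tensegrities. We make no assumption of universal rigidity or of uniqueness of the solution. Without genericity, Connelly and Gortler~\cite{CG} use sequences of stresses whose later members are in equilibrium only in a restricted sense, and Tanigawa~\cite{Tan} studies the worst case for a given graph. Pataki~\cite{Pataki} has recently characterized the semidefinite systems whose singularity degree equals the number of constraints.

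\section{Singularity degree along a family of right-hand sides}

An example shows what can be expected. It is Sturm's example~\cite{Sturm}, placed in a family.

\begin{example}\label{ex:sharp}
Let $s\ge1$, and index the rows of $X\in\Ss_+^{s+2}$ by $0,\dots,s+1$. Let $\cM(X)$ list the $2s+2$ numbers
\[
X_{0j}\quad(0\le j\le s+1),\qquad X_{11},\qquad X_{jj}+X_{j-1,s+1}\quad(2\le j\le s),
\]
and let $b(x)=\cM(xx^T)$, where $x_0\ne0$. The first $s+2$ components of $b$ have an invertible Jacobian, and $2b(x)=b'(x)x$. So $\dim S(x)=s$.

The change of coordinates $\xi_0\mapsto\xi_0/x_0$, $\xi_j\mapsto\xi_j-(x_j/x_0)\xi_0$ preserves the span of the constraints and sends $x$ to $(1,0,\dots,0)$. We may therefore assume that $x$ is this vector. Suppose that rows and columns $1,\dots,i-1$ have been eliminated. An exposing matrix has zero diagonal entries in positions $0$ and $s+1$, so these two rows vanish on the current face. For $i\le s$ this leaves only multiples of the functional $X_{ii}$, and for $i=s+1$ it leaves nothing. Hence $\sd(\cF)=s=\dim S(x)$ for every $x$ with $x_0\neq0$.
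\end{example}

\subsection{Connection to the cokernel of the Jacobian}

The key fact is that a typical tangent space of the family meets $\cC$ only inside the minimal face of the point of tangency.

\begin{lemma}\label{lem:tangent}
Let the convex cone $\cC$ be a countable union of compact sets. Let $U\subseteq\R^h$ be open, and let $b:U\to\cC$ be $C^1$. For all $x$ outside a meager subset of $U$,
\[
\cC\cap\big(b(x)+\range b'(x)\big)\subseteq\face(b(x),\cC).
\]
\end{lemma}

\begin{proof}
Taking convex hulls, write $\cC=\bigcup_jC_j$ with $C_j$ compact and convex. For each $j$ and each closed ball $B\subset\R^h$ with rational center and radius, put
\[
\Gamma_{j,B}(x)=\{u\in B:b(x)+b'(x)u\in C_j\},\qquad A_{j,B}=\{x\in U:\Gamma_{j,B}(x)\ne\emptyset\}.
\]
The map $\Gamma_{j,B}$ has convex values, and its graph is closed in $U\times B$. Since $B$ is compact, $A_{j,B}$ is closed in $U$, so its boundary in $U$ is nowhere dense. Let $x$ avoid these countably many boundaries, and put $N=\face(b(x),\cC)$.

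Let $c=b(x)+b'(x)u\in\cC$. Choose $j$ with $c\in C_j$, and any of the balls $B$ with $u\in B$. Then $x\in A_{j,B}$, so $x$ is an interior point of $A_{j,B}$.

We use the existence theorem for differential inclusions~\cite[Chapter 2, Section 1]{AC}: if a set-valued map $\Gamma$ on a neighbourhood of $x$ has closed graph and nonempty convex values in a fixed compact set, then $\dot\gamma\in\Gamma(\gamma)$, $\gamma(0)=x$, has a Lipschitz solution on some interval $[0,\delta_0]$. Apply it to $-\Gamma_{j,B}$ and reverse time. This gives a Lipschitz curve $\gamma:[-\delta_0,0]\to U$ with $\gamma(0)=x$ and $\dot\gamma\in\Gamma_{j,B}(\gamma)$ almost everywhere. The curve $y=b\circ\gamma$ is Lipschitz, and
\begin{equation}\label{eq:curve}
y+\dot y=b(\gamma)+b'(\gamma)\dot\gamma\in C_j\qquad\text{almost everywhere.}
\end{equation}
Integrating the derivative of $e^\tau y(\tau)$ gives, for $0<\delta\le\delta_0$,
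\[
b(x)=e^{-\delta}y(-\delta)+(1-e^{-\delta})c_\delta,\qquad
c_\delta=\frac1{1-e^{-\delta}}\int_{-\delta}^0e^\tau\big(y(\tau)+\dot y(\tau)\big)\,d\tau .
\]
Here $y(-\delta)\in\cC$, and $c_\delta\in C_j$ because it is an average of points of $C_j$. Since $N$ is a face, $c_\delta\in N$.

By \eqref{eq:curve} and the continuity of $b$ and $b'$,
\[
\limsup_{\delta\to0}\|c_\delta-c\|\le\|b'(x)\|\diam B .
\]
The ball $B$ can be arbitrarily small, so $c$ lies in the closure of $N$. Hence $c\in\cC\cap\spn N=N$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\cK$ be a convex cone that is a countable union of compact sets, for example a closed or a semialgebraic cone. Let $U\subseteq\R^h$ be open, and let $b:U\to\cM(\cK)$ be $C^1$. For all $x$ outside a meager subset of $U$, the system \eqref{eq:F} with right-hand side $b(x)$ and the reduced system \eqref{eq:S} satisfy:
\begin{enumerate}
\item $\cC\cap S^\perp\subseteq\face(b(x),\cC)$;
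\item $\face(\cF_S,\cK)=\face(\cF,\cK)$;
\item $\cF$ has a complete reducing sequence in $S$, and $\sd(\cF)\le\sd(\cF_S)\le\dim S$.
\end{enumerate}
If $\cK$, $\cM$, $U$ and $b$ are semialgebraic over $\Q$, these statements hold at every generic $x\in U$.
\end{theorem}

\begin{proof}
The cone $\cC$ is a countable union of compact sets. Let $x$ be as in Lemma~\ref{lem:tangent}, and put $N=\face(b(x),\cC)$.

1. Let $c=\lambda b(x)+b'(x)u\in\cC$, and choose $\mu>0$ with $\lambda+\mu>0$. The lemma gives $(c+\mu b(x))/(\lambda+\mu)\in N$, and so $c\in N$.

2. By item 1, $\cF\subseteq\cF_S\subseteq\cK\cap\cM^{-1}(N)$. The last set is $\face(\cF,\cK)$ by Lemma~\ref{lem:basic}.

3. By item 2, a complete reducing sequence for $\cF_S$ is also complete for $\cF$. Its multipliers are linearly independent vectors of $S$.

In the semialgebraic case, the set where item 1 fails is semialgebraic over $\Q$. It is meager, so it has empty interior and contains no generic point.
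\end{proof}

\begin{corollary}
If $\cK$ is semialgebraic, the feasible right-hand sides with singularity degree at least $k$ form a set of codimension at least $k$ in $\bF$.
\end{corollary}

\begin{proof}
This set is semialgebraic. Apply Theorem~\ref{thm:main} to a chart of a smooth piece of it of top dimension.
\end{proof}

Example~\ref{ex:sharp} shows that the bound $\dim S$ cannot be lowered. For general cones, the exceptional set cannot be taken to have measure zero either.

\begin{proposition}\label{prop:measure}
For every $t\ge1$ there are a closed convex cone $\cC$ and a $C^\infty$ family $b:U\to\cC$ with $\dim S(x)=2$ for all $x$, such that $\face(b(x),\cC)$ has singularity degree at least $t$ on a set of positive measure.
\end{proposition}

\begin{proof}
Take Example~\ref{ex:sharp} with $s=t$. Denote its cone, map, image cone and right-hand side by $\cK_0$, $\cM_0$, $\cC_0\subseteq\R^h$ and $b_0$. Let $D=\cM_0(\cK_0\cap B_0)-b_0$, where $B_0$ is a closed ball centered at a feasible point. Then $D$ is compact and convex, contains $0$, and generates the cone $\cC_0+\R b_0$. Linear functionals that successively reduce $D$ to its smallest face containing $0$ reduce this cone to its lineality space. They vanish at $b_0$ and reduce $\cC_0$ to $\face(b_0,\cC_0)$. By Theorem~\ref{thm:WW}, at least $t$ of them are needed.

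Let $A\subset\R^h$ be a Cantor set of positive measure, given by nested generations of finitely many disjoint closed cubes whose diameters tend to zero. Let $g_j$ be a smooth function with compact support that takes distinct constant integer values on the cubes of generation $j$. Choose $\delta_j>0$ decreasing so fast that $g=\sum_j\delta_jg_j$ is $C^\infty$ and $\sum_{i>j}\delta_i\|g_i\|_\infty<\delta_j/2$ for all $j$. Looking at the first generation that separates two points shows that $g$ is injective on $A$. Let $f\ge0$ be smooth with zero set $A$, let $U\supset A$ be an open ball, and put
\[
b(x)=\big(1,\;x,\;g(x),\;g(x)^2+f(x)\big)\in\R^{h+3},\qquad \tilde D=\{0\}\times D\times\{(0,0)\}.
\]
Then $\dim S(x)=2$. The convex cone $\cC$ generated by $b(\overline U)\cup(b(A)+\tilde D)$ has a compact base, so it is closed.

Let $x\in A$. The functional $(\xi_0,\xi,\eta,\zeta)\mapsto\zeta-2g(x)\eta+g(x)^2\xi_0$ takes the value $(g(x')-g(x))^2+f(x')$ on $b(x')+\tilde D$. It therefore exposes the cone over $b(x)+\tilde D$. Restricted to this face, a sequence that reduces $\cC$ to $\face(b(x),\cC)$ reduces $D$ to its smallest face containing $0$. So its length is at least $t$.
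\end{proof}

\subsection{The semidefinite form}\label{sec:sdp}

Let $\cK=\Ss_+^{n_1}\times\dots\times\Ss_+^{n_r}$, viewed as a cone of block diagonal matrices of order $n$. Fix integers $k_j\ge0$, and let $\cP$ be the space of block diagonal matrices with blocks of sizes $n_j\times k_j$. For $P\in\cP$ and $v\in\bF$, put $b(P)=\cM(PP^T)$ and $\Omega(v)=\cM^*v$. Then $2b(P)=b'(P)P$, and
\begin{equation}\label{eq:jac}
\langle v,b'(P)H\rangle=2\langle\Omega(v)P,H\rangle\quad(H\in\cP),\qquad S(P)=\{v:\Omega(v)P=0\}.
\end{equation}
The faces of $\cK$ are the cones $\cK_W=\{X\in\cK:\range X\subseteq W\}$, where $W$ is a direct sum of subspaces of the $\R^{n_j}$. Let $\cP_W$ consist of the matrices in $\cP$ with columns in $W$. The greedy chain for $b(P)$ corresponds to subspaces $\R^n=W_0(P)\supseteq W_1(P)\supseteq\cdots$. They contain the columns of $P$, and they stabilize at $W(P):=W_n(P)$.

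The next lemma lets us correct a multiplier without changing its action on the current face.

\begin{lemma}\label{lem:lift}
The following holds for all $P$ outside a proper algebraic subset of $\cP$, and for all generic $P\in\cP$ if $\cM$ is rational. For every $i$ and every $Y\in\cP$ with columns in $W_i(P)^\perp$, there is $u\in\bF$ with
\[
\Omega(u)|_{W_i(P)}=0,\qquad\Omega(u)P=Y .
\]
\end{lemma}

\begin{proof}
Only the indices $i\le n$ matter. The subspaces $W_i(P)$ depend semialgebraically on $P$. So the set where the assertion fails is semialgebraic, over $\Q$ if $\cM$ is rational, and it suffices to prove the assertion on a dense set.

Select semialgebraically $v_i(P)\in b(P)^\perp$ such that $\Omega(v_i(P))|_{W_{i-1}(P)}$ is positive semidefinite with kernel $W_i(P)$. On a dense open set all $v_i$ are $C^1$ and all $\dim W_i$ are locally constant. Fix $P$ in this set, and write $W_i=W_i(P)$. We first claim that
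\begin{equation}\label{eq:leaf}
W_i(P')=W_i\qquad\text{for all }P'\in\cP_{W_i}\text{ close to }P .
\end{equation}
This is trivial for $i=0$. For $i\ge1$, induction gives $W_{i-1}(P')=W_{i-1}$. Since $P'\in\cP_{W_i}$, the multiplier $v_i(P)$ is orthogonal to $b(P')$, so it is available at step $i$ for $P'$. Hence $W_i(P')\subseteq W_i$, and the dimensions agree.

We now prove the assertion by induction on $i$. For $i=0$ we have $Y=0$. Let $i\ge1$, and let $\Pi$ be the orthogonal projection onto $W_{i-1}$. For $H\in\cP_{W_{i-1}}$ and small real $\tau$, put
\[
P_\tau=P+\tau H,\qquad A(\tau)=\Pi\,\Omega(v_i(P_\tau))\,\Pi,\qquad u_H=\frac{d}{d\tau}v_i(P_\tau)\Big|_{\tau=0}.
\]
By \eqref{eq:leaf}, $W_{i-1}(P_\tau)=W_{i-1}$, so $A(\tau)\succeq0$. For $w\in W_i$, the nonnegative function $w^TA(\tau)w$ vanishes at $\tau=0$, and so does its derivative. Thus
\[
\Omega(u_H)|_{W_i}=0 .
\]
Moreover $\langle A(\tau),P_\tau P_\tau^T\rangle=\langle v_i(P_\tau),b(P_\tau)\rangle=0$, so $A(\tau)P_\tau=0$. Differentiating gives
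\[
\Pi\,\Omega(u_H)P=-A(0)H .
\]
The matrix $A(0)$ is block diagonal. Its range is $W_{i-1}\cap W_i^\perp$, which contains the columns of $\Pi Y$. So we can choose $H\in\cP_{W_{i-1}}$ with $-A(0)H=\Pi Y$. Then $Y-\Omega(u_H)P$ has columns in $W_{i-1}^\perp$. By induction it equals $\Omega(u')P$ for some $u'$ with $\Omega(u')|_{W_{i-1}}=0$. Take $u=u_H+u'$.
\end{proof}

\begin{theorem}\label{thm:sdp}
Let $P$ be as in Lemma~\ref{lem:lift}, and put $b=b(P)$, $S=S(P)$ and $W=W(P)$.
\begin{enumerate}
\item The systems $\cF$ and $\cF_S$ have the same greedy chain. Hence $\sd(\cF)=\sd(\cF_S)$, and this is the singularity degree of $\face(0,\Pi_S\cC)$ in the cone $\Pi_S\cC\subseteq S$.
\item If $\Omega(v)|_W=0$ for all $v\in S$, then $b'(P)$ maps $\cP_W$ onto $\cM(\spn\cK_W)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $v\in b^\perp$ satisfy $\Omega(v)|_{W_i}\succeq0$. The columns of $P$ lie in the kernel of this form, so $\Omega(v)P$ has columns in $W_i^\perp$. Apply Lemma~\ref{lem:lift} with $Y=\Omega(v)P$. Then $v-u\in S$, and $\Omega(v-u)|_{W_i}=\Omega(v)|_{W_i}$. So the same positive semidefinite forms on $W_i$ are available to both systems, and the chains agree by induction. The last statement is Theorem~\ref{thm:WW} for the map $\Pi_S\cM$.

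2. Clearly $b'(P)\cP_W\subseteq\cM(\spn\cK_W)$. Let $v$ be orthogonal to $b'(P)\cP_W$. By \eqref{eq:jac}, $\Omega(v)P$ has columns in $W^\perp$. As above, $\Omega(v)|_W=\Omega(v-u)|_W$ with $v-u\in S$, and this form is zero by hypothesis. Hence $v$ is orthogonal to $\cM(\spn\cK_W)$.
\end{proof}

\section{Sharper bounds for generic frameworks}

Let $G=(V,E)$ be a simple graph with $n$ vertices. A \emph{framework} $(G,p)$ places the vertices at points $p_i\in\R^d$, $d\ge1$, which form the rows of an $n\times d$ matrix $P$. From now on $P$ is generic, and
\[
\cK=\Ss^n_+,\qquad\cM(X)=(X_{ii}+X_{jj}-2X_{ij})_{ij\in E}.
\]
Thus $b(P)=\cM(PP^T)$ lists the squared edge lengths.

\begin{definition}
The singularity degree $\sd(G,p)$ is that of \eqref{eq:F} for these data. The elements $v$ of $S(G):=S(P)$ are the \emph{equilibrium stresses}, and the matrices $\Omega(v)$, $v\in S(G)$, form the space $\cA(G)$ of \emph{stress matrices}. We put $s(G)=\dim S(G)=\dim\cA(G)$.
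\end{definition}

Working in the cone of centered matrices, as in~\cite{WW}, gives the same image cone, and so the same singularity degree by Theorem~\ref{thm:WW}. Stress matrices annihilate $P$ and the all-ones vector $\one$. Their ranges therefore consist of affine dependencies among the points $p_i$.

For any linear space $\cA\subseteq\Ss^n$, let $\sd(\cA)$ be the singularity degree of the homogeneous system
\begin{equation}\label{eq:hom}
X\succeq0,\qquad\langle A,X\rangle=0\quad(A\in\cA).
\end{equation}
Its minimal face is $\cK_{W(\cA)}$, where $W(\cA)$ is the sum of the ranges of all solutions. A congruence does not change $\sd(\cA)$.

\subsection{Frameworks on arbitrary graphs}

The \emph{rigidity matroid} of $G$ is the row matroid of $b'(P)$. Let $G_1,\dots,G_r$ be the graphs on $V$ whose edge sets are its connected components. Then $S(G)=\bigoplus_jS(G_j)$. Put $s^*(G)=\max_js(G_j)\le s(G)$.

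The next lemma is a form, for stress matrices, of the known product decomposition of the measurement variety; see~\cite{Gar}. Its first step is an infinitesimal version of an observation of Connelly~\cite{Con}.

\begin{lemma}\label{lem:comp}
After a congruence, the spaces $\cA(G_1),\dots,\cA(G_r)$ occupy pairwise disjoint diagonal blocks.
\end{lemma}

\begin{proof}
Let $R_j$ be the sum of the ranges of the matrices in $\cA(G_j)$. It suffices to show that the sum of the $R_j$ is direct. Let $b_j$ be the squared length map of $G_j$.

First suppose that $b_j'(P)H=0$. The rank of $b_j'$ is constant near the generic point $P$, so each $v\in S(G_j)$ extends to a smooth family of stresses of $G_j$ at nearby configurations. Differentiating in any direction $H'$ gives $\Omega(\dot v)P+\Omega(v)H'=0$. By \eqref{eq:jac}, the first term is orthogonal to $H$. Hence $\langle\Omega(v)H,H'\rangle=0$ for all $H'$. It follows that the columns of $H$ are orthogonal to $R_j$.

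Now let $\sum_lr_l=0$ with $r_l\in R_l$. Fix $j$, and let $H_0$ have first column $r_j$. Since $S(G)=\bigoplus_lS(G_l)$, the range of $b'(P)$ is the direct sum of the ranges of the $b_l'(P)$. So there is $H$ with $b_j'(P)(H-H_0)=0$ and $b_l'(P)H=0$ for $l\ne j$. Its first column $w$ satisfies $\langle w,r_j\rangle=\|r_j\|^2$ and $\langle w,r_l\rangle=0$ for $l\ne j$. Hence $r_j=0$.
\end{proof}

\begin{theorem}\label{thm:all}
For every graph $G$, every $d$ and every generic framework $(G,p)$ in $\R^d$, some shortest complete reducing sequence consists of equilibrium stresses, and
\[
\sd(G,p)=\sd(\cA(G))=\max_j\sd(\cA(G_j))\le s^*(G).
\]
\end{theorem}

\begin{proof}
The first assertion and the first equality follow from Theorem~\ref{thm:sdp}. In the basis of Lemma~\ref{lem:comp}, the blocks of a matrix in $\cA(G)$ can be chosen independently. So the greedy chain is the direct sum of the greedy chains of the blocks, which gives the second equality. The inequality follows from Lemma~\ref{lem:basic}.
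\end{proof}

\subsection{Frameworks on globally rigid graphs}

To get below $s(G)$, we examine what happens when every stress matrix vanishes as a form on the minimal face.

\begin{definition}
Let $\cA\subseteq\Ss^n$ be a linear space, and put $W=W(\cA)$. We call $\cA$ \emph{tame} if either $A|_W\ne0$ for some $A\in\cA$, or $AW=0$ for all $A\in\cA$.
\end{definition}

Tameness is unaffected by congruences and by adding or deleting rows and columns that are zero throughout $\cA$. The zero space and $\Ss^1$ are tame.

\begin{lemma}\label{lem:tame}
\begin{enumerate}
\item If $\cA$ is tame, then $\sd(\cA)\le\max\{1,\dim\cA-1\}$.
\item Suppose that the matrices of $\cA$ have a common block diagonal form, and let $\cA^{(j)}$ be the space of their $j$th blocks. If every $\cA^{(j)}$ is tame, then $\cA$ is tame.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $W=W(\cA)$.

1. By Lemma~\ref{lem:basic}, a reducing sequence is a linearly independent subset of $\{A\in\cA:A|_W=0\}$. If this is a proper subspace, we are done. Otherwise $AW=0$ for all $A\in\cA$. No nonzero solution of \eqref{eq:hom} has its range in $W^\perp$. By the separation theorem, some $A\in\cA$ is positive definite on $W^\perp$. This matrix is positive semidefinite with kernel $W$, so $\sd(\cA)\le1$.

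2. Assume that $A|_W=0$ for all $A\in\cA$. Deleting the off-diagonal blocks of a solution of \eqref{eq:hom} gives another solution, whose range contains the original range. Hence $W=\bigoplus_jW^{(j)}$ splits along the blocks, and the forms in $\cA^{(j)}$ vanish on $W^{(j)}$. So $ww^T$ is a solution for $\cA^{(j)}$ whenever $w\in W^{(j)}$, and $W^{(j)}\subseteq W(\cA^{(j)})$. Conversely, a solution for $\cA^{(j)}$, padded with zeros, is a solution for $\cA$. Thus $W^{(j)}=W(\cA^{(j)})$. Since $\cA^{(j)}$ is tame, its matrices annihilate $W^{(j)}$. Therefore $AW=0$ for all $A\in\cA$.
\end{proof}

Note that in item 2 the blocks need not vary independently.

A graph is \emph{globally rigid} in $\R^d$ if each of its generic frameworks is determined in $\R^d$, up to congruence, by its edge lengths. The next proof adapts the mod $2$ degree argument of Gortler, Healy and Thurston~\cite{GHT}. They apply it to the kernel of the stresses. Theorem~\ref{thm:sdp} allows us to apply it to the minimal face.

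\begin{lemma}\label{lem:global}
If $G$ is globally rigid in $\R^d$ and $n\ge d+2$, then $\cA(G)$ is tame.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:sdp}, $W:=W(\cA(G))$ equals $W(P)$. Assume that all stress matrices vanish as forms on $W$. The space $W$ contains $\one$ and the columns of $P$. If these vectors span $W$, we are done. So suppose that $W'=W\cap\one^\perp$ has dimension $m\ge d+1$.

Let $\Lambda=\cM(\spn\cK_W)$. The matrices of rank $d$ in $\cK_{W'}$ form a manifold $\cR$ of dimension $md-\binom d2$. Let $\bar P$ be $P$ translated to have its centroid at the origin, and put $X_0=\bar P\bar P^T\in\cR$. The tangent vectors at $X_0$ are $\bar PH^T+H\bar P^T$ with $H\in\cP_{W'}$, and $\cM$ sends such a vector to $b'(P)H$. Translations lie in the kernel of $b'(P)$. So $\cM$ maps the tangent space onto $\Lambda$, by item 2 of Theorem~\ref{thm:sdp}.

This map is also injective. Indeed, a generic rigid framework is infinitesimally rigid~\cite{AR}. So $b'(P)H=0$ and $H\in\cP_{W'}$ force $H=\bar PZ$ with $Z$ skew-symmetric, and the tangent vector is zero. Hence $\dim\Lambda=\dim\cR$, and $X_0$ is a regular point of $\cM:\cR\to\Lambda$.

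The graph $G$ is connected, so $\cM$ vanishes at no nonzero point of the closed cone $\cK_{W'}$ and is proper on it. Let $B$ be the image of the matrices of rank less than $d$ in $\cK_{W'}$. It is closed and semialgebraic, and
\[
\dim B\le m(d-1)-\binom{d-1}2=\dim\Lambda-(m-d+1)\le\dim\Lambda-2 .
\]
So $\Lambda\setminus B$ is connected, and
\[
\cM:\cR\setminus\cM^{-1}(B)\longrightarrow\Lambda\setminus B
\]
is a proper smooth map between manifolds of the same dimension with connected target. For such a map, the parity of the number of preimages is the same for all regular values.

By global rigidity, $X_0$ is the only centered positive semidefinite matrix of rank at most $d$ with image $b(P)$. So $b(P)\notin B$, and $b(P)$ is a regular value with one preimage. But $\cM(\cK)$ lies in the nonnegative orthant, so $-b(P)\in\Lambda\setminus B$ has no preimage. This is a contradiction.
\end{proof}

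\subsection{Frameworks in $\R^2$}

A \emph{Laman graph} is a minimally rigid graph in the plane, so a Laman graph plus $s$ edges has $s(G)=s$. A graph is \emph{redundantly rigid} if it stays rigid after the deletion of any one edge. We need two results from combinatorial rigidity.

\begin{theorem}[Jackson and Jord\'an~\cite{JJ}, Connelly~\cite{Con}]\label{thm:JJ}
Let $d=2$. A graph with at least two edges, no isolated vertex and a connected rigidity matroid is redundantly rigid. A $3$-connected redundantly rigid graph is globally rigid.
\end{theorem}

\begin{proposition}\label{prop:plane}
If $d=2$, then $\cA(G)$ is tame for every graph $G$.
\end{proposition}

\begin{proof}
We use induction on $|V|$ and then on $|E|$. We may assume that $G$ has a nonzero stress and no isolated vertex. In particular $n\ge4$. If the rigidity matroid is disconnected, we apply Lemma~\ref{lem:comp}, the induction hypothesis and item 2 of Lemma~\ref{lem:tame}. Otherwise $G$ is redundantly rigid, and hence $2$-connected. If it is $3$-connected, Theorem~\ref{thm:JJ} and Lemma~\ref{lem:global} finish the proof.

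In the remaining case, $G$ is the edge-disjoint union of two graphs $G^{(i)}=(V_i,E_i)$, $i=1,2$, with $|V_i|<n$ and $V_1\cap V_2=\{a,a'\}$. We split each stress $v$ of $G$ in the usual way. The resultant forces of $v|_{E_1}$ vanish outside $\{a,a'\}$, and they have zero sum and zero moment. So they are the forces produced by a unique weight $\mu$ on the pair $aa'$. The resultants of $v|_{E_2}$ are their negatives. Adding the weight $-\mu$ on $aa'$ to $v|_{E_1}$, and $\mu$ to $v|_{E_2}$, gives stresses $v^{(i)}$ of $G^{(i)}+aa'$. They depend linearly on $v$, and
\begin{equation}\label{eq:split}
\Omega(v)=\Omega(v^{(1)})+\Omega(v^{(2)}).
\end{equation}
The image of $v\mapsto v^{(i)}$ contains $S(G^{(i)})$, which has codimension at most one in $S(G^{(i)}+aa')$. So the image is $S(H_i)$, where $H_i$ is either $G^{(i)}$ or $G^{(i)}+aa'$. By induction, $\cA(H_i)$ is tame.

The ranges of the matrices in $\cA(H_i)$ lie in the space of affine dependencies supported on $V_i$. These two spaces meet only in zero, because the points indexed by $V_1\cap V_2$ are affinely independent. After a congruence, \eqref{eq:split} is therefore a block diagonal decomposition. Up to congruence and zero rows, its block spaces are $\cA(H_1)$, $\cA(H_2)$ and $0$. Item 2 of Lemma~\ref{lem:tame} shows that $\cA(G)$ is tame.
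\end{proof}

\begin{theorem}\label{thm:plane}
Every generic framework in $\R^2$ satisfies $\sd(G,p)\le\max\{1,s^*(G)-1\}$. In particular, $\sd(G,p)\le\max\{1,s-1\}$ if $G$ is a Laman graph plus $s$ edges.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:plane} and item 1 of Lemma~\ref{lem:tame} to each $\cA(G_j)$ in Theorem~\ref{thm:all}.
\end{proof}

This settles the case raised in the conclusion of~\cite{WW}.

\begin{corollary}
Let $G$ be a Laman graph plus two edges, and let $p$ be generic in $\R^2$. Then strict complementarity holds: there are a positive semidefinite stress matrix $\Omega$ of $(G,p)$, possibly zero, and a framework with the same edge lengths whose affine span has dimension $n-1-\rank\Omega$.
\end{corollary}

\begin{proof}
Since $\sd(G,p)\le1$, some positive semidefinite stress matrix has kernel $W(P)$. Take a feasible matrix with range $W(P)$ and center it. The result has rank $\dim W(P)-1$ and is the Gram matrix of the required framework.
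\end{proof}

\subsection{Frameworks in $\R^3$}

Maximal planar graphs are minimally rigid in $\R^3$ by Gluck's theorem~\cite{Gluck}, so adding $s$ edges to one gives $s(G)=s$. The following result takes the place of Theorem~\ref{thm:JJ}.

\begin{theorem}[Jord\'an and Tanigawa~\cite{JT}]\label{thm:JT}
A $4$-connected graph obtained from a maximal planar graph by adding at least one edge is globally rigid in $\R^3$.
\end{theorem}

\begin{theorem}\label{thm:space}
Let $G$ be a maximal planar graph $T$ plus $s$ edges, and let $p$ be generic in $\R^3$. Then $\cA(G)$ is tame, and $\sd(G,p)\le\max\{1,s-1\}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:all} and Lemma~\ref{lem:tame}, it suffices to prove tameness. We use induction on $n$. If $s=0$, then $\cA(G)=0$. Otherwise $n\ge5$. If $G$ is $4$-connected, we apply Theorem~\ref{thm:JT} and Lemma~\ref{lem:global}.

If $G$ is not $4$-connected, a set of at most three vertices separates $G$, and hence also $T$. Such a set is a triangle of $T$, and its removal leaves exactly two components of $T$. Adding the triangle to each component gives vertex sets $V_1$ and $V_2$, each inducing a maximal planar subgraph of $T$. The graph $G$ is the union of the induced subgraphs $H_i=G[V_i]$, and each $\cA(H_i)$ is tame by induction.

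Forces at the vertices of a nondegenerate triangle with zero sum and zero moment are produced by weights on its three edges. As in \eqref{eq:split}, it follows that $\cA(G)=\cA(H_1)+\cA(H_2)$. The three common points are affinely independent, so the last paragraph of the proof of Proposition~\ref{prop:plane} applies.
\end{proof}

\section{Sharper bounds for tensegrities}

In a \emph{tensegrity}, each edge $e$ carries a sign $\epsilon_e$. A cable has $\epsilon_e=1$ and may not be longer than it is in $p$. A strut has $\epsilon_e=-1$ and may not be shorter. A bar has $\epsilon_e=0$. As in~\cite{WW}, the singularity degree $\sd(G,\epsilon,p)$ is that of the system with slack variables
\begin{equation}\label{eq:tens}
\cM(X)+(\epsilon_ez_e)_{e\in E}=\cM(PP^T),\qquad(X,z)\in\Ss_+^n\times\R_+^E .
\end{equation}

\begin{theorem}\label{thm:tens}
Let $(G,\epsilon,p)$ be a generic tensegrity in $\R^d$.
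\begin{enumerate}
\item For every $G$ and $d$, we have $\sd(G,\epsilon,p)\le s^*(G)$.
\item If $d=2$, then $\sd(G,\epsilon,p)\le\max\{1,s^*(G)-1\}$.
\item If $d=3$ and $G$ has a spanning maximal planar subgraph, or if $G$ is globally rigid in $\R^d$ and $n\ge d+2$, then $\sd(G,\epsilon,p)\le\max\{1,s(G)-1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
System \eqref{eq:tens} has the form of Section~\ref{sec:sdp}, with $k_j=d$ for the block $\Ss^n_+$ and $k_j=0$ for the scalar blocks. Its space $S(P)$ is again $S(G)$. Put
\[
\cA^\epsilon(G)=\{\Omega(v)\oplus\Diag(\epsilon_ev_e)_{e\in E}:v\in S(G)\},
\]
a space of dimension $s(G)$. The subspaces in a greedy chain are intersections of kernels of restricted forms. They are therefore the same whether or not the matrix variable is required to be block diagonal. So Theorem~\ref{thm:sdp} gives $\sd(G,\epsilon,p)=\sd(\cA^\epsilon(G))$.

Different components $G_j$ use different scalar blocks. As in Theorem~\ref{thm:all}, Lemma~\ref{lem:comp} gives $\sd(\cA^\epsilon(G))=\max_j\sd(\cA^\epsilon(G_j))$, which proves item 1. By item 2 of Lemma~\ref{lem:tame}, $\cA^\epsilon(H)$ is tame whenever $\cA(H)$ is. Items 2 and 3 now follow from item 1 of Lemma~\ref{lem:tame}, together with Proposition~\ref{prop:plane}, Theorem~\ref{thm:space} and Lemma~\ref{lem:global}.
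\end{proof}

\section{Conclusion}

For a typical member of a $C^1$ family of feasible conic problems, the minimal face is determined by the constraints normal to the family. The singularity degree is then at most the number of these constraints, and this bound is sharp. For semidefinite systems with a generic solution of prescribed rank, the normal constraints determine the singularity degree exactly. For generic frameworks and tensegrities this means that equilibrium stresses suffice at every level. Global rigidity then saves one more step in the plane, and for maximal planar graphs with added edges in $\R^3$.

We do not claim that the bound $s-1$ for these frameworks is attained when $s\ge3$, and it would be interesting to find the exact maximum as a function of $s$. A second question comes from Proposition~\ref{prop:measure}, whose family is smooth but not analytic. We do not know whether Theorem~\ref{thm:main} holds almost everywhere for analytic families over arbitrary closed convex cones.

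\end{document}
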